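# Exact Unbiasedness of the Iterative Bootstrap and the Choice of the Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative bootstrap matches an initial estimator to its average over $H$ simulated samples whose random numbers are held fixed. A model can be simulated in many ways, and we ask whether one of them makes the resulting estimator exactly unbiased. With one parameter the choice is essentially irrelevant. With $p\ge2$ parameters and a Gaussian initial estimator, the answer is governed by the constant $\kappa^*=1+(H-p+1)_+/H^2$. Up to a smoothness condition, exact unbiasedness is attainable in large samples if and only if the parameter has an unbiased estimator after the variance of the initial estimator is multiplied by $\kappa^*$. In general smooth models with $p\ge2$, and for every fixed $H$, a suitable simulator makes the bias smaller than every power of $1/n$. The algorithm still converges geometrically and the limiting distribution is unchanged. We also give an explicit simulator that is exactly unbiased for two unrelated exponential means, although no increasing simulator is unbiased for either mean alone.

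## 1. Introduction

Simulation is a convenient way to correct a bias for which no formula is available (see Kosmidis, 2014, for a survey). Let $\tilde\theta$ be an initial estimator of $\theta\in\mathbb R^p$ based on $n$ observations. One simulates $H$ samples with fixed random numbers and seeks the value $\hat\theta$ at which the average simulated estimate equals $\tilde\theta$. This is a form of indirect inference (Gouriéroux et al., 1993), and it can be computed by the iterative bootstrap (IB) of Kuk (1995). Guerrier et al. (2020) call $\hat\theta$ the optimally bias reduced estimator (OBREE). Their Theorem 1 states that, for every $H$, it is exactly unbiased once $n$ is large enough.

That statement does not hold in general. For the mean of an exponential sample, the usual simulator gives $\mathbb E[\hat\theta]=\theta\,nH/(nH-1)$, and the leading bias persists on a compact parameter set (Proposition 1). The proof treats the simulation error at $\hat\theta$ as centred, although $\hat\theta$ depends on the same random numbers. A bias of order $1/(nH)$ does appear in the expansions of Gouriéroux et al. (2000) and Forneron and Ng (2018).

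For $H=\infty$, Zhang et al. (2022) reach order $n^{-3}$ under structural conditions on the bias of $\tilde\theta$. The exact results we know of require that bias to be affine in $\theta$ (MacKinnon and Smith, 1998; Zhang et al., 2022). Arbitrary polynomial orders are available for other estimators, through nested simulation (Hall and Martin, 1988; Koltchinskii, 2022).

The OBREE, however, depends on more than the model. The model gives the law of a simulated sample at each $\theta$, but does not say how that sample moves when $\theta$ changes and the random numbers stay fixed. We ask whether this freedom can be used to make the OBREE exactly unbiased.

Two informal remarks suggest the answer. First, write the simulated estimate as $\theta+n^{-1/2}\xi(\theta)$. If $\xi$ is centred, the leading bias is $\mathbb E[D\xi\,\xi]/(nH)$, where $D$ denotes the Jacobian. When $p=1$, this expectation is half the derivative of the variance, so the model determines it. When $p\ge2$, the noise can circulate as $\theta$ varies while keeping its law, and this changes the expectation.

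Second, the sensitivity of $\hat\theta$ to $\tilde\theta$ involves the adjugate of an average of $H$ Jacobians. The adjugate has degree $p-1$, so each of its terms involves at most $p-1$ samples. Each remaining sample only adds noise, with $1/H^2$ times the variance of $\tilde\theta$. This points to the variance factor

$$\kappa^*:=1+\frac{(H-p+1)_+}{H^2}.\tag{1}$$

Our main result is that $\kappa^*$ is the exact threshold in the Gaussian case.

Several ingredients have precedents. For $H=1$ the OBREE is a draw from a fiducial distribution. That distribution does not depend on the simulator in monotone scalar models (Dawid and Stone, 1982), but can in higher dimension (Mauldon, 1955). Simulators are studied as representations of Markov kernels by Quas (1991) and Jost et al. (2015). The term $\mathbb E[D\xi\,\xi]$ is analogous to the Itô–Stratonovich drift, which can be prescribed in dimension at least two (Elworthy et al., 1999). The sine and cosine perturbation we use is inspired by Nash (1954). To our knowledge, the threshold (1) and the results on exact and all-order unbiasedness with $H$ independent samples are new.

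Section 2 gives the definitions and assumptions, Section 3 states the results, and Section 4 treats exponential samples. The proofs are in the appendices.

## 2. Mathematical Setup

Throughout, $p$ and $H$ are fixed and $Z\sim\mathcal N(0,I_p)$. A *simulator* is a random map $G$ such that, for each $\theta\in\Theta$, the vector $G(\theta)$ has the law of $\tilde\theta$ under $\theta$. Generating a sample from fixed random numbers and computing the initial estimator gives such a map. Conversely, $G(\theta)$ can be completed to a sample by drawing from the conditional law of the data given $\tilde\theta$.

Let $G_1,\dots,G_H$ be independent copies of $G$, independent of the data, and put $\pi^*:=H^{-1}\sum_hG_h$. The OBREE and the IB are defined by

$$\pi^*(\hat\theta)=\tilde\theta,\qquad\theta^{(l+1)}:=\theta^{(l)}+\tilde\theta-\pi^*(\theta^{(l)}),\qquad\theta^{(0)}:=\tilde\theta.\tag{2}$$

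When $\Theta=\mathbb R^p$, we call $G$ *regular*, with constant $\lambda\le1/2$, if its paths are $C^1$ and $\sup_\theta\|DG(\theta)-I\|\le\lambda$ almost surely. The IB is then a $\lambda$-contraction, so it converges geometrically to the unique root $\hat\theta$. Moreover,

$$\big|\hat\theta-\theta-\{\tilde\theta-\pi^*(\theta)\}\big|\le\lambda|\hat\theta-\theta|.\tag{3}$$

**Assumption A.** *We have $\Theta=\mathbb R^p$ and $\tilde\theta\sim\mathcal N(\pi_n(\theta),I/n)$, where $\pi_n$ is continuous and $\sup_\theta|\pi_n(\theta)-\theta|=o(n^{-1/2})$.*

Thus the initial estimator has a nonlinear bias that is small relative to its standard error. A fixed covariance matrix can be reduced to $I$ by a linear change of parameter.

Under Assumption A, we call $\theta$ *$\kappa$-estimable* if, for all large $n$, there are maps $T_n(t)=t+n^{-1/2}\beta_n(n^{1/2}t)$, with $\beta_n$ measurable and uniformly bounded, such that

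$$\mathbb E\big[T_n\{\pi_n(\theta)+(\kappa/n)^{1/2}Z\}\big]=\theta\quad\text{for all }\theta.$$

We call it *smoothly $\kappa$-estimable* if each derivative of $\beta_n$ is also bounded uniformly in $n$. For $\kappa=1$, the definition says that $T_n(\tilde\theta)$ is unbiased. Averaging $T_n$ over Gaussian noise shows that $\kappa$-estimability implies smooth $\kappa'$-estimability for every $\kappa'<\kappa$.

The next two assumptions replace Assumption A when we consider general models.

**Assumption B.** *The set $\Theta$ is compact and convex. On a fixed neighbourhood $O$ of $\Theta$ there are simulators $G(\theta)=\theta+n^{-1/2}\xi(\theta)$ with $C^\infty$ paths such that $\sup_n\mathbb E\|\xi\|_{C^\nu(O)}^r<\infty$ for all $\nu$ and $r$.*

We call such simulators *smooth*. Under Assumption B, $\hat\theta$ denotes any $\Theta$-valued estimator that equals the root in (2) whenever $\Theta$ contains exactly one root. We fix a compact set $\Theta_0\subset\operatorname{Int}\Theta$, and write $\mathcal O(n^{-\infty})$ for a quantity that is $\mathcal O(n^{-r})$ for every $r$.

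**Assumption C.** *On $(-1,1)^p$, the law of $n^{1/2}(\tilde\theta-\theta)$ has a density $f(\theta,z)$. The functions $f$ and $1/f$, and each partial derivative of $f$, are bounded on $O\times(-1,1)^p$ uniformly in large $n$.*

This is a local limit condition on one bounded set. Assumptions B and C hold, for example, for maximum likelihood in a normal sample with unknown mean and variance, and in several exponential samples. They exclude discrete data.

## 3. Main Results

When $p=1$ and the paths of $G$ are increasing bijections of $\Theta$, we have $\Pr(\hat\theta\le x\mid\tilde\theta=t)=\Pr\{\pi^*(x)\ge t\}$. The law of the OBREE is then the same for all such simulators. Theorem 1 describes what can be achieved with more parameters.

**Theorem 1.** *Suppose that Assumption A holds, that $p\ge2$ and that $H\ge1$.*

*(i) If, for all large $n$, some regular simulator gives $\mathbb E_\theta[\hat\theta]=\theta$ for every $\theta$, then $\theta$ is $\kappa^*$-estimable.*

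*(ii) If $\theta$ is smoothly $\kappa^*$-estimable, and in particular if it is $\kappa$-estimable for some $\kappa>\kappa^*$, then such simulators exist for all large $n$. Their constants $\lambda_n$ can be chosen to tend to zero, so that $n^{1/2}(\hat\theta-\theta)\to\mathcal N\{0,(1+1/H)I\}$ in distribution.*

The proof is in Appendix A. The two conditions differ only in the smoothness required at the threshold itself. The following family shows that no other constant can replace $\kappa^*$.

**Corollary 1.** *Let $p\ge2$ and $\kappa\ge0$, and let $w:\mathbb R^p\to\mathbb R^p$ be smooth, compactly supported and not identically zero. In Assumption A, let $\pi_n$ be, for large $n$, the inverse of*
$$\mu\mapsto\mu+n^{-1}\mathbb E\big[w\{\mu+(\kappa/n)^{1/2}Z\}\big].$$
*Regular simulators can make the OBREE exactly unbiased for all large $n$ if and only if $\kappa\ge\kappa^*$.*

For $\kappa=1$ this model has a smooth, efficient and unbiased estimator, yet the OBREE can be made unbiased precisely when $H<p$. The dependence on $H$ is not monotone. With $p=2$ and $\kappa=6/5$, exact unbiasedness is attainable for every $H$ except $2$ and $3$.

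We turn to general models. The following expansion is a version of those cited in Section 1, and we include it because we need its remainder.

**Proposition 1.** *Under Assumption B, every smooth simulator gives, uniformly on $\Theta_0$,*
$$\mathbb E_\theta[\hat\theta]-\theta=\frac1{nH}\,\mathbb E\big[D\xi(\theta)\{\xi(\theta)-\mathbb E\xi(\theta)\}\big]+\mathcal O(n^{-3/2}).$$
*The IB converges geometrically to $\hat\theta$ with probability $1-\mathcal O(n^{-\infty})$, and $\hat\theta-\theta=\tilde\theta-\pi^*(\theta)+\mathcal O_{\rm p}(n^{-1})$.*

The limiting distribution is therefore the same for all smooth simulators. For $p=1$ so is the leading bias, which equals $(2H)^{-1}\partial_\theta\operatorname{Var}_\theta(\tilde\theta)$. For $p\ge2$ the bias can be prescribed.

**Theorem 2.** *Suppose that Assumptions B and C hold, that $p\ge2$ and that $H\ge1$. For every smooth $w:\mathbb R^p\to\mathbb R^p$ there are smooth simulators such that*
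$$\sup_{\theta\in\Theta_0}\big|\mathbb E_\theta[\hat\theta]-\theta-w(\theta)/n\big|=\mathcal O(n^{-\infty}).$$

Both results are proved in Appendix B. With $w=0$, a single simulated sample suffices to remove the bias to all orders.

The remainder in Theorem 2 cannot be replaced by zero. Take the model of Corollary 1 with $\kappa=0$, and let $\Theta_0$ be a large ball. The mean of a bounded, possibly randomized, function of $\tilde\theta$ is real analytic in $\pi_n(\theta)$, whereas $\theta$ is not.

Our constructions use the law of $\tilde\theta$. They determine what the OBREE can achieve, but do not provide a method for a model known only through a black box.

## 4. Application to Exponential Samples

Consider two independent exponential samples of size $n$, with means $(\theta_1,\theta_2)\in(0,\infty)^2$, and let $\tilde\theta$ be the pair of sample means. If the samples are treated separately, every simulator with increasing bijective paths gives the bias $\theta_l/(nH-1)$, by the remark that opens Section 3. Treating them together removes both biases.

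Let $Q$ be the quantile function of the gamma law with shape and rate $n$. Fix a nonzero smooth function $\chi$, compactly supported in $(1/4,3/4)^2$, with $\chi(u_1,u_2)=\chi(u_2,u_1)$ and $|\nabla\chi|\le1/4$. The random numbers are $U$, uniform on $(0,1)^2$, and an independent uniform angle $A$. Given $\theta$, solve

$$V+\chi(V)(\sin\alpha,\cos\alpha)=U,\qquad\alpha=A+k\log(\theta_2/\theta_1),$$

and return $G(\theta):=(\theta_1Q(V_1),\theta_2Q(V_2))$. The choice $k=0$ is equivalent to the usual simulator.

To choose $k$, put $\eta(x):=\mathbb E[H/(x+Y)]$, where $Y$ is gamma with shape $n(H-1)$ and rate $n$, and $Y=0$ if $H=1$. Define

$$J:=-\frac12\int\chi(u)^2\,\eta'\{Q(u_1)\}\,\eta\{Q(u_2)\}\,Q'(u_1)Q'(u_2)\,du,\qquad k:=-\frac1{(nH-1)J}.$$

**Proposition 2.** *The map $G$ is a simulator. There is an $n^*$, depending only on $\chi$, such that for all $n\ge n^*$ and all $H\ge1$ the root $\hat\theta$ exists, is unique, and satisfies $\mathbb E[\hat\theta\mid\tilde\theta]=\tilde\theta$. In particular, $\hat\theta$ is exactly unbiased.*

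The proof is in Appendix C.

## Appendix A. Proof of Theorem 1

Multiply $\theta$ and $\tilde\theta$ by $n^{1/2}$, which does not affect regularity. Then $\tilde\theta\sim\mathcal N(\pi(\theta),I)$ and $\sup|\pi-\mathrm{id}|\to0$.

Write $P_\tau\phi(x):=\mathbb E\phi(x+\tau^{1/2}Z)$. The operator $P_\tau$ is injective on tempered distributions, since its Fourier multiplier has no zero. In this notation, $\kappa$-estimability reads $(\mathrm{id}+P_\kappa\beta_n)\circ\pi=\mathrm{id}$. Put

$$m:=\min(H,p-1),\qquad\tau:=\kappa^*-1=(H-m)/H^2.$$

For a regular simulator, $\pi=\mathbb EG$ is $C^1$ with $\|D\pi-I\|\le1/2$. It therefore has an inverse $g$, with $\|Dg\|\le2$. The vectors $\zeta_h(\mu):=G_h\{g(\mu)\}-\mu$ are standard normal for each $\mu$. Define

$$\bar G(\mu):=\mu+H^{-1}\sum_h\zeta_h(\mu),\qquad M(t):=\mathbb E\big[g\{\bar G^{-1}(t)\}\big].$$

Then $M(t)=\mathbb E[\hat\theta\mid\tilde\theta=t]$, and the OBREE is unbiased if and only if $P_1M=g$.

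*Proof of Theorem 1(i).* For $\psi\in C_c^\infty$, the substitution $t=\bar G(\mu)$ gives

$$\int\psi\,DM\,dt=\int Dg(\mu)\,\mathbb E\big[\psi\{\bar G(\mu)\}\operatorname{adj}D\bar G(\mu)\big]\,d\mu.$$

The adjugate has degree $p-1$. Hence $\operatorname{adj}D\bar G=\sum_E\Pi_E$, where $E$ runs over the subsets of $\{1,\dots,H\}$ of size $m$, and $\Pi_E$ depends only on the $\zeta_h$ with $h\in E$. Each $\Pi_E$ is bounded by a constant depending on $p$ and $H$.

Integrating out the other $H-m$ samples yields $\int\psi\,DM=\Lambda(P_\tau\psi)$, where

$$\Lambda(\phi):=\sum_E\int Dg(\mu)\,\mathbb E\Big[\phi\Big\{\mu+H^{-1}\sum_{h\in E}\zeta_h(\mu)\Big\}\Pi_E(\mu)\Big]d\mu.$$

The law of the inner sum does not depend on $\mu$, so $\|\Lambda(\phi)\|\le C\|\phi\|_{L^1}$. By duality, $DM=P_\tau W$ for a matrix function $W$ with $\|W\|_\infty\le C$.

The rows of $DM$ are curl-free, and by injectivity of $P_\tau$ so are those of $W$. Thus $W=DT$ for a Lipschitz map $T$, and after adding a constant to $T$ we have $M=P_\tau T$. Unbiasedness gives $g=P_{\kappa^*}T$. Finally, $|T-\mathrm{id}|\le|T-P_{\kappa^*}T|+|g-\mathrm{id}|$ is bounded uniformly in $n$. ∎

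The converse uses a transformation of the random numbers that also serves in Appendices B and C. Fix an open cube $\mathcal U\subset\mathbb R^p$ and indices $i\ne j$. Let $a(x,u)$ and $\chi(u)$ be $C^2$ functions that vanish for $u$ outside a fixed compact subset of $\mathcal U$, where $x$ is a Euclidean parameter. Suppose that $|\nabla_ua|,|\nabla\chi|\le1/4$. Then

$$\Psi(u):=u+a(x,u)\sin\alpha\;e_i+\chi(u)\cos\alpha\;e_j$$

is a diffeomorphism of $\mathcal U$. Let $V=V(x,\alpha,U):=\Psi^{-1}(U)$ and $\sigma:=a\chi/2$. We write $\langle\cdot\rangle$ for the integral over $U\in\mathcal U$, averaged over $\alpha\in[0,2\pi]$.

**Lemma 1.** *For bounded measurable $\phi$, we have $\langle\phi(V)\rangle=\int_{\mathcal U}\phi$. For $\phi\in C^1(\mathcal U)$,*
$$\langle\phi(V)\,\partial_xV\rangle=0,\qquad\langle\phi(V)\,\partial_\alpha V\rangle=\int\sigma\,(\partial_j\phi\;e_i-\partial_i\phi\;e_j)\,du.$$

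*Proof.* Only coordinates $i$ and $j$ move. The corresponding block of $D\Psi$ is

$$B=\begin{pmatrix}1+\partial_ia\,\sin\alpha&\partial_ja\,\sin\alpha\\\partial_i\chi\,\cos\alpha&1+\partial_j\chi\,\cos\alpha\end{pmatrix}.$$

Substitute $U=\Psi(u)$. The Jacobian $\det B$ has average one over $\alpha$, which proves the first claim.

For a derivative $\partial$ in $x$ or $\alpha$, we have $\det B\;\partial V=-\operatorname{adj}(B)\,\partial\Psi$. Here $\partial_x\Psi=(\partial_xa\sin\alpha,0)$ and $\partial_\alpha\Psi=(a\cos\alpha,-\chi\sin\alpha)$. The averages of $-\operatorname{adj}(B)\,\partial\Psi$ are $0$ and $(-\partial_j\sigma,\partial_i\sigma)$, respectively. An integration by parts finishes the proof. ∎

For a $p\times p$ matrix $B$, let $\Delta_{ij}(y,B)$ be its determinant after rows $i$ and $j$ are replaced by $y^T$ and $e_j^T$. Define $N(B)$ by $y^TN(B)x=\sum_{i\ne j}x_i\Delta_{ij}(y,B)$. Its entries are linear combinations of minors of $B$ of order $p-2$. If $B$ is invertible, multiplying the modified matrix by $B^{-1}$ shows that

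$$N(B)=\det B\,\{\operatorname{tr}(B^{-1})B^{-1}-B^{-2}\}.\tag{4}$$

**Lemma 2.** *Fix a compact set $K\subset\mathbb R^p$. Let $S(\mu,z)\in\mathbb R^p$ be $C^2$, vanish for $z\notin K$, and satisfy $\|S\|_{C^1}\le\delta$ with $\delta$ small enough. There is a random $C^2$ field $\zeta$ such that $\zeta(\mu)\sim\mathcal N(0,I)$ for every $\mu$, $\|D\zeta\|\le C\delta^{1/2}\le1/4$, and the following hold.*

*(a) At most two coordinates of $\zeta$ vary with $\mu$. If $S$ does not depend on $\mu$, then $D\zeta$ has rank at most one.*

*(b) For smooth $\phi$, with $d$ the exterior derivative in $\mu$,*
$$\mathbb E[\phi(\zeta)D\zeta]=\int\{S\,\nabla\phi^T-(S\cdot\nabla\phi)I\}\,dz,$$
$$\mathbb E[\phi(\zeta)\,d\zeta_i\wedge d\zeta_j]=\int\phi\,(dS_j\wedge d\mu_i-dS_i\wedge d\mu_j)\,dz.$$

*(c) Let $F$ be $C^2$ with $\|DF-I\|\le1/4$, let $g$ be $C^1$ with bounded derivative, and let $\psi\in C_c^\infty$. Then $\int\psi(t)\,\mathbb E[g\{(F+\zeta/H)^{-1}(t)\}]\,dt$ equals a term that does not depend on $S$, plus*
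$$H^{-2}\iint\psi\{F(\mu)+z/H\}\,Dg(\mu)\,N\{DF(\mu)\}\,S(\mu,z)\,dz\,d\mu.$$

*Proof.* Let $\varphi$ be the standard normal density and $\Phi$ its distribution function, applied coordinatewise. Take $\mathcal U=(0,1)^p$ and $\chi=\delta^{1/2}\chi_0$, where $\chi_0\in C_c^\infty(\mathcal U)$ equals one on $\Phi(K)$. Draw an ordered pair $i\ne j$, an angle $A$ and a point $U\in\mathcal U$, independently and uniformly. Put

$$a\{\mu,\Phi(z)\}:=\frac{2p(p-1)\,S_i(\mu,z)}{\delta^{1/2}\prod_{l\ne i,j}\varphi(z_l)},\qquad\zeta(\mu):=\Phi^{-1}\{V(\mu,A+\mu_j,U)\}.$$

Both $a$ and $\chi$ are $\mathcal O(\delta^{1/2})$ in $C^1$, and $\zeta$ moves only within a fixed compact set. This gives the bound on $D\zeta$. Part (a) follows from the construction, and normality follows from Lemma 1.

Let $\mathbb E_{ij}$ be the expectation restricted to the event that $(i,j)$ is drawn. Lemma 1 and the substitution $u=\Phi(z)$ give

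$$\mathbb E_{ij}[\phi\,d\zeta_i]=\Big(\int S_i\,\partial_j\phi\,dz\Big)d\mu_j,\qquad\mathbb E_{ij}[\phi\,d\zeta_j]=-\Big(\int S_i\,\partial_i\phi\,dz\Big)d\mu_j.\tag{5}$$

In the second identity, replace $\phi$ by a primitive in $z_i$ and apply $d$. Since only $\zeta_i$ and $\zeta_j$ vary, we obtain

$$\mathbb E_{ij}[\phi\,d\zeta_i\wedge d\zeta_j]=-\Big(\int\phi\,dS_i\,dz\Big)\wedge d\mu_j.\tag{6}$$

Summing over pairs proves (b).

For (c), put $\bar F:=F+\zeta/H$. By a change of variables, the integral equals $\int g\;\mathbb E[\psi(\bar F)\,d\bar F_1\wedge\dots\wedge d\bar F_p]$. The term containing no $d\zeta_l$ does not depend on $S$.

Consider the other terms for the pair $(1,2)$. Set $\omega:=dF_3\wedge\dots\wedge dF_p$ and $\Sigma(\mu):=\int S_1(\mu,z)\,\psi\{F(\mu)+z/H\}\,dz$. By (5) and (6), their contribution to the expectation is

$$-H^{-2}\Big[\int\{S_1(\partial_1\psi\,dF_1+\partial_2\psi\,dF_2)+\psi\,dS_1\}\,dz\Big]\wedge d\mu_2\wedge\omega=-H^{-2}\,d\Sigma\wedge d\mu_2\wedge\omega.$$

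The function $\Sigma$ has compact support and $\omega$ is closed. Multiplying by a coordinate $g_l$ and integrating by parts gives

$$H^{-2}\int\Sigma\;dg_l\wedge d\mu_2\wedge\omega=H^{-2}\int\Sigma\,\Delta_{12}(\nabla g_l,DF)\,d\mu.$$

The other pairs follow by relabelling coordinates, and the sum over pairs is the stated expression. ∎

*Proof of Theorem 1(ii).* Let $\mathcal C^\varsigma$ be the space of bounded Hölder functions of noninteger order $\varsigma>0$, which is a Banach algebra. A *symbol of order $\nu$* is a smooth function $b$ with $|D^lb(s)|\le C_l(1+|s|)^{\nu-l}$ for all $l$. The associated Fourier multiplier is bounded from $\mathcal C^{\varsigma+\nu}$ to $\mathcal C^\varsigma$ whenever both orders are positive nonintegers (Stein, 1993, Chapter VI, §5.3).

We write $\widehat K(s):=\int e^{\mathrm is\cdot z}K(z)\,dz$, and scale multipliers so that $\operatorname{Op}(\widehat K)\phi(t)=\int K(z)\,\phi(t-z/H)\,dz$. With $\gamma(s):=e^{-|s|^2/2}$, this gives $\operatorname{Op}(\gamma^{H-m})=P_\tau$.

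*Step 1: the target is small.* Put $g:=\mathrm{id}+P_{\kappa^*}\beta_n$, so that $g\circ\pi=\mathrm{id}$. Brouwer's theorem shows that $\pi$ is onto, and hence $P_{\kappa^*}\beta_n\to0$ uniformly.

By the Arzelà–Ascoli theorem, every sequence of translates of the $\beta_n$ has a subsequence that converges locally with all derivatives. The limit is bounded and is annihilated by $P_{\kappa^*}$, so it is zero. Therefore $\beta_n\to0$ in every $\mathcal C^\varsigma$. For large $n$, the map $g$ is a diffeomorphism with inverse $\pi$, and $D\pi\to I$ uniformly.

*Step 2: a family of simulators.* Put $r:=p+4$. Take the Bessel kernel, whose Fourier transform is $(1+|s|^2)^{-r/2}$, and multiply it by $\vartheta*\vartheta$, where $\vartheta\in C_c^\infty$ is real, even and nonzero. The product $\rho$ is even, compactly supported and $C^3$.

Up to a positive constant, $\widehat\rho$ is the convolution of $(1+|s|^2)^{-r/2}$ with the nonnegative Schwartz function $\widehat\vartheta^{\,2}$. It is therefore a symbol of order $-r$, and $\widehat\rho(s)\ge C^{-1}(1+|s|)^{-r}$.

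Fix a small $\delta>0$. For a vector field $c$ with $\|c\|_{\mathcal C^{5/2}}\le\delta$, apply Lemma 2 to

$$S^c(\mu,z):=-\delta\,\nabla\rho(z)+c(\mu)\rho(z).$$

Use the simulator $G:=\pi+\zeta\circ\pi$, and denote its conditional mean by $M^c$. Lemma 2(b) gives

$$\mathbb E[e^{\mathrm is\cdot\zeta}D\zeta]=\Xi(s)+\mathrm i\widehat\rho(s)\{c\,s^T-(c\cdot s)I\},\qquad\Xi(s):=\delta\widehat\rho(s)(|s|^2I-ss^T).\tag{7}$$

The corresponding transform of a $2\times2$ minor of $D\zeta$ is $\widehat\rho(s)$ times a linear combination of entries of $Dc$. Larger minors vanish. The matrix $\Xi$ has eigenvalue $0$ along $s$, and eigenvalue $v:=\delta|s|^2\widehat\rho$ on $s^\perp$.

*Step 3: the case $c=0$.* Let $\Pi$ be a minor, viewed as a function of a matrix, and write $\Pi(I+y\Xi)=\sum_ly^l\Pi_l$. For $H'$ independent fields with $c=0$,

$$\mathbb E\Big[e^{\mathrm is\cdot\sum_h\zeta_h}\,\Pi\Big(I+H^{-1}\sum_hD\zeta_h\Big)\Big]=\sum_{l\le H'}\frac{(H')_l}{H^l}\,\gamma^{H'-l}\,\Pi_l,\tag{8}$$

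where $(H')_l$ is the falling factorial. To see this, expand the minor by rows. A term that takes two rows from the same $D\zeta_h$ vanishes by Lemma 2(a), and the other terms factorize by independence.

Apply (8) to the determinant, for which $\det(I+y\Xi)=(1+yv)^{p-1}$. Since $\int\psi M^0=\int g\,\mathbb E[\psi(\bar G)\det D\bar G]$, we obtain

$$M^0=P_\tau\operatorname{Op}(q)g,\qquad q:=\sum_{l=0}^m\binom{p-1}l\frac{(H)_l}{H^l}\,v^l\gamma^{m-l}.\tag{9}$$

The symbol $q$ is the transform of an even function with integral one and finite absolute first moment. Hence $\operatorname{Op}(q)\,\mathrm{id}=\mathrm{id}$.

*Step 4: dependence on $c$.* Change the $H$ fields from $S^0$ to $S^c$ one at a time. At each change, condition on the other $H-1$ fields and apply Lemma 2(c), with $F$ equal to the identity plus $H^{-1}$ times their sum. The resulting increment of $\int\psi M$ is

$$H^{-2}\iint\rho(z)\,Dg(\mu)\,\mathbb E\big[\psi\{F(\mu)+z/H\}\,N\{DF(\mu)\}\big]\,c(\mu)\,dz\,d\mu.$$

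Expand the minors in $N(DF)$ into products of minors of the individual $D\zeta_h$. Each product involves at most $\min(H-1,p-2)=m-1$ fields. At least $H-m$ fields therefore contribute only a factor $\gamma$. Consequently

$$M^c-M^0=P_\tau\,\mathcal P(c,Dg),\tag{10}$$

where each coordinate of $\mathcal P$ is a finite linear combination of terms $\operatorname{Op}(b)\phi$. In such a term, $\phi$ is a product of one entry of $Dg$, at least one entry of $c$, and possibly entries of $Dc$. The symbol $b$ is $\widehat\rho$ times $m-1$ factors. By Step 2, each factor is one of the following:

- $\gamma$ or an entry of $\Xi$, of order $2-r$;
- $\mathrm is_l\widehat\rho$, of order $1-r$, accompanied in $\phi$ by an entry of $c$;
- $\widehat\rho$, of order $-r$, accompanied in $\phi$ by an entry of $Dc$.

Put $\nu:=r+(m-1)(r-2)$. Every $b$ has order $-\nu$, and it has order $-\nu-1$ whenever $Dc$ occurs. It follows that $\mathcal P$ is a continuous polynomial map from $\mathcal C^{5/2}\times\mathcal C^{5/2}$ to $\mathcal C^{\nu+5/2}$.

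*Step 5: the linear term is invertible.* Write $N(I+y\Xi)=\sum_ly^lN_l$. By (8), the part of $\mathcal P(c,I)$ that is linear in $c$ is $\operatorname{Op}(L)c$, where

$$L=\frac{\widehat\rho}H\sum_{l=0}^{m-1}\frac{(H-1)_l}{H^l}\,\gamma^{m-1-l}N_l.$$

Put $x:=1+yv$. By (4), the matrix $N(I+y\Xi)$ has eigenvalue $(p-1)x^{p-2}$ along $s$, and eigenvalue $x^{p-2}+(p-2)x^{p-3}$ on $s^\perp$. Hence $N_l$ is symmetric and $N_l\succeq v^lI$ for $0\le l\le p-2$.

Since $m-1\le p-2$, we can use the term $l=0$ for $|s|\le1$ and the term $l=m-1$ for $|s|\ge1$. This gives

$$L(s)\succeq C_\delta^{-1}(1+|s|)^{-\nu}I.$$

As $L$ is a symbol of order $-\nu$, its inverse is a symbol of order $\nu$. Both are real and even. Thus $\operatorname{Op}(L)$ is an isomorphism from $\mathcal C^{5/2}$ onto $\mathcal C^{\nu+5/2}$.

*Step 6: conclusion.* For $(c,\beta)\in\mathcal C^{5/2}\times\mathcal C^{\nu+5/2}$, consider the equation

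$$\mathcal P(c,\,I+DP_{\kappa^*}\beta)+\operatorname{Op}(q)P_{\kappa^*}\beta-\beta=0.$$

It holds at $(0,0)$, where the derivative in $c$ is $\operatorname{Op}(L)$. By the implicit function theorem, it has a solution with $\|c\|_{\mathcal C^{5/2}}\le\delta$ for every sufficiently small $\beta$. By Step 1, this applies to $\beta_n$ for large $n$.

For that solution, (9) and (10) give $M^c=P_\tau(\mathrm{id}+\beta_n)$. Hence $P_1M^c=g$, and the OBREE is unbiased.

Finally, $DG=(I+D\zeta)D\pi$. Letting $\delta=\delta_n$ tend to zero slowly enough gives regular simulators with $\lambda_n\to0$. The limiting distribution follows from (3). ∎

*Proof of Corollary 1.* The parameter is smoothly $\kappa$-estimable, with $\beta_n(x)=n^{-1/2}w(n^{-1/2}x)$. If $\kappa\ge\kappa^*$, Theorem 1(ii) applies.

Suppose that $\kappa<\kappa^*$ and that exact unbiasedness is attained. Theorem 1(i) gives a bounded $\beta'_n$ with $P_{\kappa^*}\beta_n'=P_\kappa\beta_n$. Then $\beta_n=P_{\kappa^*-\kappa}\beta_n'$ is real analytic, which is impossible for a nonzero function with compact support. ∎

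## Appendix B. Proofs of Proposition 1 and Theorem 2

Put $\varepsilon:=n^{-1/2}$, and let $\|\cdot\|_\nu$ be the norm of $C^\nu(\mathbb R^p)$. Compose $\xi$ and $f$ with a smooth map from $\mathbb R^p$ into $O$ that is the identity near $\Theta$ and constant outside a compact set. This changes nothing near $\Theta$, so we may assume that the bounds in Assumptions B and C hold on $\mathbb R^p$. All constants below are uniform in large $n$.

*Proof of Proposition 1.* Write $\tilde\theta=\theta+\varepsilon\xi_0(\theta)$, where $\xi_0$ is a further independent copy of $\xi$, and put $\bar\xi:=H^{-1}\sum_{h=1}^H\xi_h$. The event

$$\Omega:=\Big\{\max_{0\le h\le H}\|\xi_h\|_1\le n^{1/4}\Big\}$$

has probability $1-\mathcal O(n^{-\infty})$. On $\Omega$, the IB is a contraction with constant $\mathcal O(n^{-1/4})$, and its iterates stay within $\mathcal O(n^{-1/4})$ of $\theta$. Its limit is $\theta+\varepsilon\Delta$, where

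$$\Delta=\xi_0(\theta)-\bar\xi(\theta+\varepsilon\Delta).\tag{11}$$

For $\theta\in\Theta_0$ and large $n$, this limit is $\hat\theta$. With $\Delta_0:=\xi_0(\theta)-\bar\xi(\theta)$, Taylor's formula gives $\Delta=\Delta_0-\varepsilon D\bar\xi(\theta)\Delta_0+\varepsilon^2R$, where

$$R=\int_0^1\Big\{D\bar\xi(\theta)\,D\bar\xi(\theta+s\varepsilon\Delta)\Delta-(1-s)D^2\bar\xi(\theta+s\varepsilon\Delta)[\Delta,\Delta]\Big\}ds.$$

The complement of $\Omega$ contributes $\mathcal O(n^{-\infty})$ to the expectations, by compactness of $\Theta$ and the Cauchy–Schwarz inequality. Using $\mathbb E\Delta_0=0$ and independence, we obtain

$$\mathbb E_\theta[\hat\theta]-\theta=\frac{\varepsilon^2}H\,\mathbb E[D\xi\,(\xi-\mathbb E\xi)]+\varepsilon^3\,\mathbb E[1_\Omega R]+\mathcal O(n^{-\infty}).\tag{12}$$

Since $|\Delta|\le\|\xi_0\|_0+\|\bar\xi\|_0$, Assumption B bounds $\mathbb E[1_\Omega|R|]$. All the claims follow. ∎

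*Proof of Theorem 2.* We may assume that $w$ has compact support.

*Step 1: a family of simulators.* For each $i$, fix an index $j=j(i)\ne i$. On $(-1,1)^p$, replace the coordinate $z_i$ by $u_i:=\int_0^{z_i}f(\theta,z)\,dz_i$, and keep the other coordinates. This chart has Jacobian $f$, and its image contains a cube $\mathcal U$ that does not depend on $\theta$ or $n$. Let $Y_\theta$ be its inverse on $\mathcal U$.

Fix a nonzero $\chi\in C_c^\infty(\mathcal U)$ with $|\nabla\chi|\le1/4$, and take $a(x,u)=x\chi(u)$, $|x|\le1$, in Lemma 1. Define

$$W_i(\theta,x,\alpha,z):=Y_\theta\big[V\{x,\alpha,Y_\theta^{-1}(z)\}\big]$$

for $z\in Y_\theta(\mathcal U)$, and $W_i:=z$ otherwise. By Assumption C, $W_i-z$ and all its derivatives are bounded.

Given a smooth $c:\mathbb R^p\to[-1,1]^p$, draw $i$ and an angle $A$ uniformly and independently of $\xi$, and set

$$\xi^c(\theta):=W_i\{\theta,\,c_i(\theta),\,A+k\theta_j,\,\xi(\theta)\},$$

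where $k$ is a constant chosen below. In the chart, $\xi(\theta)$ has density one on $\mathcal U$. By Lemma 1, $\xi^c(\theta)$ therefore has the law of $\xi(\theta)$.

*Step 2: the leading bias.* The chain rule gives

$$D\xi^c=(\partial_\theta W_i+\partial_zW_i\,D\xi)+\partial_xW_i\,\nabla c_i^T+k\,\partial_\alpha W_i\,e_j^T.$$

Multiply by $\xi^c$ and take expectations given $i$. The term with $\nabla c_i$ vanishes by Lemma 1. Since the $j$th coordinate of $Y_\theta(u)$ is $u_j$, the same lemma shows that the last term contributes

$$k\int\sigma\{\partial_j(u_j\,\partial_iY_\theta)-\partial_i(u_j\,\partial_jY_\theta)\}\,du=k\int\sigma\,\partial_iY_\theta\,du=\frac{kc_i}2\int\frac{\chi(u)^2}{f\{\theta,Y_\theta(u)\}}\,du\;e_i.$$

It follows that

$$\mathbb E[D\xi^c(\xi^c-\mathbb E\xi^c)]=\Gamma\{\theta,c(\theta)\}+kB(\theta)c(\theta).$$

Here $B$ is diagonal with entries bounded away from zero. The functions $\Gamma$ and $B$ are bounded with all their derivatives. Neither depends on $k$, because $A+k\theta_j$ is uniform.

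Fix $k$ so large that, for $|y|\le H\|w\|_0+1$, the map $x\mapsto\{kB(\theta)\}^{-1}\{y-\Gamma(\theta,x)\}$ is a $1/2$-contraction of $[-1,1]^p$ into $[-1/2,1/2]^p$. Its fixed point $\Upsilon(\theta,y)$ solves $\Gamma(\theta,x)+kB(\theta)x=y$, and it has bounded derivatives of every order.

*Step 3: the remainder.* Put $c^0(\theta):=\Upsilon\{\theta,Hw(\theta)\}$. Let $\mathcal A$ be the convex set of smooth maps $c:\mathbb R^p\to[-1,1]^p$ with $\|c-c^0\|_1\le1$.

On $\mathcal A$ we have $\|\xi^c\|_1\le C(1+\|\xi\|_1)$. Thus (12) holds for $\xi^c$, uniformly in $c\in\mathcal A$, with $\Omega$ still defined by the original fields. Let $\mathcal R(c):=\mathbb E[1_\Omega R]$, viewed as a function of $\theta\in\mathbb R^p$. On subsets of $\mathcal A$ that are bounded in $C^{\nu+3}$,

$$\|\mathcal R(c)\|_\nu\le C,\qquad\|\mathcal R(c')-\mathcal R(c)\|_\nu\le C\|c'-c\|_{\nu+3}.\tag{13}$$

To prove this, use the field $c+y(c'-c)$ with $y\in[0,1]$, and differentiate (11) up to $\nu$ times in $\theta$ and at most once in $y$. Each derivative of $\Delta$ equals $(I+\varepsilon D\bar\xi)^{-1}$, which is bounded on $\Omega$, times a polynomial in lower derivatives of $\Delta$ and derivatives of the fields.

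By induction, these derivatives of $\Delta$, and hence those of $R$, are bounded by a polynomial in $\max_h\|\xi_h\|_{\nu+3}$. A derivative in $y$ carries the additional factor $\|c'-c\|_{\nu+3}$. Since $\Omega$ depends on neither $\theta$ nor $y$, taking expectations proves (13).

*Step 4: iteration.* Define

$$c^{l+1}:=\Upsilon\{\cdot,\,Hw-\varepsilon H\mathcal R(c^l)\}.$$

By (13) and induction on $l$, this map is defined and belongs to $\mathcal A$ for large $n$, and $\|c^{l+1}-c^l\|_\nu=\mathcal O(\varepsilon^{l+1})$ for every $\nu$. By (12), the bias obtained with $c^{l+1}$ is

$$\varepsilon^2w+\varepsilon^3\{\mathcal R(c^{l+1})-\mathcal R(c^l)\}+\mathcal O(n^{-\infty})=\varepsilon^2w+\mathcal O(\varepsilon^{l+4}).$$

Choose an increasing sequence $n_l$ such that, for $n\ge n_l$, the last error is at most $\varepsilon^l$ and $\|c^{l+1}-c^0\|_l\le1$. Use $c^{l+1}$ when $n_l\le n<n_{l+1}$. These maps are bounded in every $C^\nu$, so the resulting simulators are smooth. The error in their bias is $\mathcal O(n^{-\infty})$. ∎

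## Appendix C. Proof of Proposition 2

Lemma 1, with $(i,j)=(1,2)$ and $a=\chi$, shows that $V$ is uniform on the square for every $\theta$. Hence $G$ is a simulator.

By Stirling's formula, $Q\to1$ and $n^{1/2}Q'\to1/\varphi\circ\Phi^{-1}$ uniformly on $[1/4,3/4]$. For $0<x\le2$, Jensen's inequality gives $\eta(x)\ge1/2$ and $-\eta'(x)\ge1/(4H)$. Thus, for large $n$, we have $J\ge C^{-1}/(nH)$ and $|k|\le C$, with constants that do not depend on $H$.

Write $r:=\log(\theta_2/\theta_1)$ and $\pi^*(\theta)=(\theta_1X_1(r),\theta_2X_2(r))$. Each $V$ moves only within the support of $\chi$, so $|X_l'/X_l|\le Cn^{-1/2}$. Choose $n^*$ so that $\ell:=\log(X_2/X_1)$ satisfies $|\ell'|\le1/2$ for $n\ge n^*$. The equation $\pi^*(\theta)=t$ is equivalent to

$$r+\ell(r)=y:=\log(t_2/t_1),\qquad\theta_l=t_l/X_l(r).$$

It has a unique solution $\hat r(y)$, and it remains to show that $\mathbb E[1/X_l\{\hat r(y)\}]=1$.

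The process $(X_1,X_2)$ is stationary and periodic in $r$, because the angles are uniform. The expectation in question therefore does not depend on $y$. Averaging over a period and substituting $y=r+\ell(r)$ gives

$$\mathbb E\Big[\frac1{X_l\{\hat r(y)\}}\Big]=\mathbb E\Big[\frac1{X_l}\Big(1+\frac{X_2'}{X_2}-\frac{X_1'}{X_1}\Big)\Big],$$

where the right side is evaluated at $r=0$. There $X_l$ is gamma with shape and rate $nH$, so $\mathbb E[1/X_l]=nH/(nH-1)$. Also $\mathbb E[X_l'/X_l^2]=0$, since it is the average of the derivative of a periodic function.

For the cross terms, use exchangeability of the $H$ samples and condition on the first. The other samples contribute independent copies of $Y$ to the two coordinates. Lemma 1 then gives

$$\mathbb E\Big[\frac{X_2'}{X_1X_2}\Big]=k\,\big\langle Q'(V_2)\,\eta\{Q(V_1)\}\,\eta\{Q(V_2)\}\,\partial_\alpha V_2\big\rangle=kJ.$$

In the same way, and by the symmetry of $\chi$, we have $\mathbb E[X_1'/(X_1X_2)]=-kJ$. For both $l=1$ and $l=2$, the required expectation is therefore $nH/(nH-1)+kJ=1$. ∎

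## References

Dawid, A. P. and Stone, M. (1982). The functional-model basis of fiducial inference. *Ann. Statist.* 10, 1054–1067.

Elworthy, K. D., Le Jan, Y. and Li, X.-M. (1999). *On the Geometry of Diffusion Operators and Stochastic Flows*. Lecture Notes in Mathematics 1720, Springer.

Forneron, J.-J. and Ng, S. (2018). The ABC of simulation estimation with auxiliary statistics. *J. Econometrics* 205, 112–139.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *J. Appl. Econometrics* 8, S85–S118.

Gouriéroux, C., Renault, E. and Touzi, N. (2000). Calibration by simulation for small sample bias correction. In *Simulation-Based Inference in Econometrics*, Cambridge University Press.

Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2020). Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

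Jost, J., Kell, M. and Rodrigues, C. S. (2015). Representation of Markov chains by random maps: existence and regularity conditions. *Calc. Var. Partial Differential Equations* 54, 2637–2655.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50, 2386–2415.

Kosmidis, I. (2014). Bias in parametric estimation: reduction and useful side-effects. *WIREs Comput. Stat.* 6, 185–196.

Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. *J. R. Stat. Soc. B* 57, 395–407.

MacKinnon, J. G. and Smith, A. A. (1998). Approximate bias correction in econometrics. *J. Econometrics* 85, 205–230.

Mauldon, J. G. (1955). Pivotal quantities for Wishart's and related distributions, and a paradox in fiducial theory. *J. R. Stat. Soc. B* 17, 79–85.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60, 383–396.

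Quas, A. N. (1991). On representations of Markov chains by random smooth maps. *Bull. London Math. Soc.* 23, 487–492.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P. and Guerrier, S. (2022). Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907.
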